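# Learning and forgetting the spike weight in inner spike and slab models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inner spike and slab prior is a normalized random measure whose base measure gives weight $\zeta$ to a distinguished point. Simulations with the $\sigma$-stable process suggest that inference hardly depends on $\zeta$. We ask when the posterior forgets $\zeta$, and what can be learned about it otherwise. For homogeneous normalized random measures with independent increments (hNRMIs) we prove three results. i) Two weights give non-singular priors if and only if the Lévy density is at finite Hellinger distance from a semistable density that scales by the ratio of the slab weights. Hence, among positive Lévy densities, only those Hellinger close to a stable one forget every choice of $\zeta$. ii) There is an explicit hNRMI for which any two weights can be told apart with certainty, and yet $\zeta$ has no consistent estimator. The posterior of $\zeta$ converges to a singular continuous measure, whose local dimension we compute. iii) For stable-like priors and data not necessarily drawn from the model, the posterior of the spike mass forgets $\zeta$ exactly when the number of distinct values is $o(n^{(1+\sigma)/2})$.

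## 1. Introduction

A prior that singles out a baseline value $x_0$ requires a baseline probability $\zeta\in(0,1)$, which is seldom known with precision. How much this choice matters depends on where the spike is placed. The *outer* model is $\zeta\delta_{x_0}+(1-\zeta)Q^*$, where $Q^*$ is a discrete random probability measure with diffuse mean $P^*$. The *inner* model is a discrete random probability measure $\tilde P$ whose atoms are drawn independently from
$$P_0=\zeta\delta_{x_0}+(1-\zeta)P^*. \tag{1}$$
In the outer model $\zeta$ is the limiting frequency of $x_0$, so it is easily learned when unknown and never forgotten when fixed. In the inner model that frequency is the random variable $W=\tilde P(\{x_0\})$, and the role of $\zeta$ is less clear.

The inner model was studied by Canale et al. (2017) for the Pitman–Yor process and by Canale et al. (2021) for hNRMIs. In simulations with the $\sigma$-stable process, the latter paper finds that the predicted proportion of baseline observations is almost unaffected by $\zeta$. It suggests that this robustness is structural, and that only the outer model calls for a hyperprior. Here we ask which structure is responsible. For which hNRMIs does the posterior forget $\zeta$? And if $\zeta$ is given a hyperprior, what does an infinite sample teach about it?

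To first order, the spike mass is learned under any weight and any hNRMI. Forgetting by the whole posterior, in contrast, characterizes the stable Lévy densities up to a Hellinger perturbation. One might expect that $\zeta$ can be estimated whenever no two of its values can be confused. This is false: the limiting posterior of $\zeta$ can be a point mass, a distribution on a discrete set, a density, or a fractal measure. Finally, when the data do not come from the model, robustness has a sharp limit in terms of the number of clusters.

Some special cases and related facts are known. Korwar and Hollander (1973) recover the total mass of a Dirichlet process from one sequence, whereas the Pitman–Yor precision is not recovered (see Balocchi et al., 2022). Pitman (2003) shows that exponential tilting gives equivalent laws. Pitman (2018) characterizes the stable subordinator by exact invariance under thinning, and notes that semistable subordinators are invariant along a geometric progression. Our first theorem is the corresponding classification for non-singularity in place of equality of laws. Bassetti and Ladelli (2019) obtain prior asymptotics for the clusters under (1). Catalano and Lavenant (2023) study the merging of gamma and generalized gamma posteriors in a transport distance. The Bernstein–von Mises theorems of Franssen and van der Vaart (2022) and Zhang and Hu (2022) concern diffuse base measures.

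Abstract families of pairwise singular laws that cannot be separated simultaneously are also known (Mauldin et al., 1983). Shamov (2016) identifies the Gaussian multiplicative chaos of Kahane (1985), once normalized, with the conditional law of a random shift. We show that a Poisson version of this mechanism governs the spike weight of an elementary hNRMI.

Section 2 introduces the model and gives the first-order result. Section 3 states the main theorems, and Section 4 applies them to the usual processes. All proofs are in Section 5.

## 2. Homogeneous normalized random measures and the spike weight

A *Lévy density* is a measurable $\rho\ge0$ on $(0,\infty)$ with $\int\min(1,s)\rho(s)\,ds<\infty$ and $\int\rho(s)\,ds=\infty$. We write
$$\bar\rho(s)=\int_s^\infty\rho(y)\,dy,\qquad \psi(u)=\int_0^\infty(1-e^{-us})\rho(s)\,ds,\qquad \tau_q(u)=\int_0^\infty s^qe^{-us}\rho(s)\,ds .$$
Fix $\rho$, a constant $c>0$ and a diffuse $P^*$ on a Polish space. Put $a=c\zeta$ and $b=c(1-\zeta)$. The hNRMI (Regazzini et al., 2003) with base measure (1) is
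$$\tilde P=\tilde\mu/S,\qquad \tilde\mu=A\delta_{x_0}+\sum_iJ_i\delta_{Z_i},\qquad S=A+T,\qquad T=\sum_iJ_i .$$
Here $Ee^{-uA}=e^{-a\psi(u)}$, the $J_i$ are the ranked points of a Poisson process with intensity $b\rho$, the $Z_i$ are i.i.d. from $P^*$, and these three ingredients are independent.

Let $\Pi_\zeta$ be the law of $\tilde P$. Given $\tilde P$, the observations $X_1,X_2,\dots$ are i.i.d. from $\tilde P$. We write $\Pr_\zeta$ for the joint law, and $N_0^{(n)}$ for the number of entries of $X^{(n)}=(X_1,\dots,X_n)$ equal to $x_0$.

Write $\rho\approx\rho'$ if $\int(\sqrt\rho-\sqrt{\rho'})^2ds<\infty$. This equivalence relation depends only on the behaviour near zero. By the triangle inequality in $L^2(s,\infty)$, it implies $\bar\rho(s)\sim\bar\rho'(s)$ as $s\to0$. We use three standard facts.

- **(F1)** $A$ has a density that is positive almost everywhere on $(0,\infty)$ (Sato, 1999, Theorems 24.10 and 27.7; Hudson and Tucker, 1975).
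- **(F2)** Almost surely, $\#\{i:J_i>s\}\sim b\bar\rho(s)$ as $s\to0$. This is the strong law for a Poisson process.
- **(F3)** The Poisson laws with intensities $\rho$ and $\rho'$ are non-singular if and only if $\rho\approx\rho'$. If, moreover, both intensities are positive almost everywhere, the laws are equivalent (Liese, 1975; Takahashi, 1990).

The weakest form of robustness always holds.

**Proposition 1.** *For every $\rho$, all $\zeta,\zeta'\in(0,1)$ and $\epsilon>0$, the posterior probability $\Pr_{\zeta'}(|W-N_0^{(n)}/n|>\epsilon\mid X^{(n)})$ tends to zero in $\Pr_\zeta$-probability.*

## 3. Main results

Let $\rho_\lambda(s)=\lambda\rho(\lambda s)$, the intensity obtained when all jumps are divided by $\lambda$. For $r\ne1$, call a Lévy density $\kappa$ *$r$-semistable* if $\kappa_\lambda=r\kappa$ almost everywhere for some $\lambda>0$. Writing $r=\lambda^{-\sigma}$, this means
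$$\kappa(s)=s^{-1-\sigma}h(\log s),\qquad h\text{ periodic with period }\log\lambda, \tag{2}$$
and integrability forces $\sigma\in(0,1)$. The stable densities correspond to constant $h$.

**Theorem 1.** *Let $\zeta\ne\zeta'$ and $r=(1-\zeta)/(1-\zeta')$. The priors $\Pi_\zeta$ and $\Pi_{\zeta'}$ are non-singular if and only if $\rho\approx\kappa$ for some $r$-semistable $\kappa$. In that case, if $\rho>0$ almost everywhere, they are equivalent.*

No regularity of $\rho$ is assumed. A single pair of weights that cannot be told apart already forces power-law behaviour, and there are only three possible patterns.

**Corollary 1.** *Exactly one of the following holds.*

- *(S) $\rho\approx Cs^{-1-\sigma}$ for some $C>0$ and $\sigma\in(0,1)$. No two of the priors are singular.*
- *(P) $\rho\approx s^{-1-\sigma}h(\log s)$, with $h$ non-constant of minimal period $p$. Then $\Pi_\zeta$ and $\Pi_{\zeta'}$ are non-singular if and only if $(1-\zeta)/(1-\zeta')\in e^{\sigma p\mathbb Z}$.*
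- *(O) $\rho$ is at infinite Hellinger distance from every semistable density. The priors are pairwise singular.*

*Suppose $\rho>0$ almost everywhere. For a non-singular pair, the total variation distance between the two posteriors of $\tilde P$ tends to zero $\Pr_\zeta$-almost surely. For a singular pair it equals one for every $n$, almost surely.*

Thus, for positive $\rho$, the posterior forgets every choice of $\zeta$ precisely in case (S).

Now give $\zeta$ a hyperprior $\pi$ with a positive density on $(0,1)$. By martingale convergence, its posterior converges weakly, almost surely, to the conditional law $\pi_\infty$ of $\zeta$ given the whole sequence. This is also its conditional law given $\tilde P$.

**Corollary 2.** *The following hold almost surely. In case (S), if $\rho>0$ almost everywhere, $\pi_\infty$ is equivalent to Lebesgue measure. In cases (P) and (O) it is singular. In case (P) it is carried by $\{z:(1-z)/(1-\zeta)\in e^{\sigma p\mathbb Z}\}$. If $\bar\rho$ is slowly varying at zero, then $\pi_\infty=\delta_\zeta$.*

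In case (O) any two weights can be tested against each other with vanishing error. This does not make $\zeta$ estimable.

**Theorem 2.** *For $\sigma,\gamma\in(0,1)$ let*
$$\rho(s)=s^{-1-\sigma}\{1+\gamma s^{\sigma/2}\sin(1/s)\},\qquad d(z)=1-\frac{c\gamma^2(1-z)}{4}.$$
*The priors $\Pi_\zeta$ are pairwise singular. Moreover, almost surely:*

*(i) if $d(\zeta)<0$, then $\pi_\infty=\delta_\zeta$;*

*(ii) if $d(\zeta)>0$, then $\pi_\infty$ is singular, has no atoms, and satisfies*
$$\lim_{\delta\to0}\frac{\log\pi_\infty((z-\delta,z+\delta))}{\log\delta}=d(z)\qquad\text{for }\pi_\infty\text{-almost every }z .$$

*No estimator of $\zeta$ is consistent on a subset of $\{d>0\}$ of positive Lebesgue measure.*

If $c\gamma^2\le4$, alternative (ii) holds for every weight. Otherwise there is a phase transition at $\zeta=1-4/(c\gamma^2)$. The reason is that, after normalization, $\zeta$ is encoded in the frequency of a faint oscillation in the small weights. Its log-likelihood is then a log-correlated field, and the posterior is the associated multiplicative chaos. We do not characterize all the densities in case (O) for which $\pi_\infty$ is a point mass.

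So far the data were generated by the model. We now take an arbitrary sequence of samples. The $n$th sample has $n_0$ entries equal to $x_0$, and its other $n_*=n-n_0$ entries form $k$ clusters of sizes $n_1,\dots,n_k$. Define
$$m_n=\left(\frac{\sigma\zeta}{1-\zeta}\,\frac{k}{n_0^{\sigma}}\right)^{1/(1-\sigma)} .$$

**Theorem 3.** *Let $s^{1+\sigma}\rho(s)$ be bounded, with a positive limit at zero, for some $\sigma\in(0,1)$. Suppose that $n_0/n\to w\in(0,1)$, $k/n\to0$ and $\liminf k/n^\sigma>0$. The last condition is not needed if $\rho(s)\propto s^{-1-\sigma}e^{-\tau s}$ with $\tau\ge0$.*

*(i) If $m_n=O(\sqrt n)$, the total variation distance between the posterior of $W$ and $\mathcal N\big((n_0+m_n)/n,\ w(1-w)/n\big)$ tends to zero.*

*(ii) If $m_n/\sqrt n\to\infty$, then $(nW-n_0)/m_n\to1$ in posterior probability.*

*In particular, for $\zeta\ne\zeta'$, the two posteriors of $W$ merge in total variation if and only if $k=o(n^{(1+\sigma)/2})$.*

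The prior therefore acts by relabelling $m_n$ observations as baseline. Formally inserting (1) into the diffuse theory of Franssen and van der Vaart (2022) would predict a bias $\sigma\zeta k/n$ and a threshold $k\asymp\sqrt n$. The actual bias has the smaller order $(k/n)^{1/(1-\sigma)}$.

## 4. Notable special cases

### 4.1 Dirichlet process

Here $\rho(s)=e^{-s}/s$ and $\bar\rho$ is slowly varying. The weight is learned, in agreement with Korwar and Hollander (1973), so the full posterior never forgets it. The posterior of $W$ alone is $\mathrm{Beta}(a+n_0,b+n_*)$, which does forget it.

### 4.2 $\sigma$-stable and normalized inverse Gaussian processes

Let $\rho(s)=\rho^{\sigma}(s)e^{-\tau s}$, where $\rho^{\sigma}(s)=\sigma s^{-1-\sigma}/\Gamma(1-\sigma)$ and $\tau\ge0$. This is case (S), and $\pi_\infty$ can be written down.

By (F2), $D=bS^{-\sigma}$ is a function of $\tilde P$ that does not involve $\zeta$. It is the limit of $k/n^\sigma$ (Karlin, 1967). Hence $\tilde P$ determines $\tilde\mu/b^{1/\sigma}$, whose total mass is $D^{-1/\sigma}$. When $\tau=0$, the slab of this measure has a law free of $\zeta$. Its spike is an independent standard stable variable, with density $f_\sigma$, multiplied by $\{\zeta/(1-\zeta)\}^{1/\sigma}$. For $\tau>0$ the likelihood gains the factor $e^{c\tau^\sigma-\tau S}$ (Pitman, 2003). With $\omega=z/(1-z)$,
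$$\pi_\infty(dz)\propto\omega^{-1/\sigma}f_\sigma\big(W(\omega D)^{-1/\sigma}\big)\exp\big\{-\tau\,(c(1-z)/D)^{1/\sigma}\big\}\,\pi(dz).$$
For the stable process, an infinite sample thus says as much about $\zeta$ as one observation from a scale family. For the normalized inverse Gaussian process, $\sigma=1/2$ and
$$\pi_\infty(dz)\propto\omega\exp\Big\{-\frac{\omega^2D^2}{4W}-\frac{\tau c^2(1-z)^2}{D^2}\Big\}\,\pi(dz).$$

Suppose instead that the data are i.i.d., with mass $w$ at $x_0$ and other masses proportional to $j^{-1/\beta}$, where $\beta\in(0,1)$. Then $k\sim Cn^\beta$ almost surely (Karlin, 1967). By Theorem 3, equal-tailed credible intervals for $w$ have asymptotically nominal coverage if $\beta<(1+\sigma)/2$. Their coverage tends to zero if $\beta>(1+\sigma)/2$. For the inverse Gaussian process the boundary is $\beta=3/4$.

### 4.3 Superposition of two stable measures

Let $\rho(s)=s^{-1-\sigma}+s^{-1-\sigma'}$ with $0<\sigma'<\sigma<1$. By the last paragraph of Section 5.3, only $\kappa=s^{-1-\sigma}$ need be considered. We have $\rho\approx\kappa$ if and only if $\int_0^1s^{\sigma-2\sigma'-1}ds<\infty$. So every weight is forgotten if $\sigma'<\sigma/2$, and the priors are pairwise singular if $\sigma'\ge\sigma/2$.

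## 5. Proofs

Throughout, $C$ denotes a constant that may change from line to line, and $G_t$ a gamma variable with shape $t$ and unit rate.

### 5.1 Proof of Proposition 1

Generate $X^{(n)}$ by drawing the partition of an hNRMI with diffuse base measure and labelling its $H_n$ blocks independently from (1). The law of the partition is free of $\zeta$, and $H_n/n\to0$ because the hNRMI is discrete. The likelihood ratio of $\zeta$ to $\zeta'$ for the partition and labels lies between $C^{-H_n}$ and $C^{H_n}$. In particular, the two laws of $X^{(n)}$ are equivalent.

Let $\phi_n$ be the posterior probability in the statement. Hoeffding's inequality, applied given $W$, yields $E_{\zeta'}\phi_n\le2e^{-2n\epsilon^2}$. Hence
$$E_\zeta\phi_n\le\Pr(H_n>\delta n)+2C^{\delta n}e^{-2n\epsilon^2},$$
which tends to zero for small $\delta$. ∎

### 5.2 Proof of Theorem 1

Let $b'=c(1-\zeta')$, so that $r=b/b'$.

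*Step 1: the priors are non-singular if and only if $\rho_\lambda\approx r\rho$ for some $\lambda>0$.*

Suppose $\rho_\lambda\approx r\rho$. Dividing $\tilde\mu$ by $\lambda$ under $\zeta'$ leaves $\tilde P$ unchanged and gives slab intensity $b'\rho_\lambda\approx b\rho$. By (F1) and (F3), the law of $\tilde\mu$ under $\zeta$ and that of $\tilde\mu/\lambda$ under $\zeta'$ are non-singular. They are equivalent if $\rho>0$ almost everywhere. Both properties pass to the normalized measures.

For the converse we must rule out that a random rescaling turns one model into the other. Let $R_P(s)=\#\{x\ne x_0:P(\{x\})>s\}$, and let $E_b$ be the set of probability measures $P$ such that
$$R_P(s/t)\sim b\bar\rho(s)\quad(s\to0)\qquad\text{for some }t>0. \tag{3}$$
This set is analytic, hence universally measurable. By (F2), with $t=S$, we have $\Pi_\zeta(E_b)=1$. If the priors are non-singular, some $P$ lies in $E_b\cap E_{b'}$, with constants $t$ and $t'$. Then $\lambda=t'/t$ satisfies
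$$\bar\rho(\lambda s)\sim r\bar\rho(s)\qquad(s\to0). \tag{4}$$

No $\eta\ne1$ can satisfy $\bar\rho(\eta s)\sim\bar\rho(s)$. Otherwise iteration and monotonicity would make $\bar\rho$ slowly varying, contradicting (4) with $r\ne1$. So the constant $t=t(P)$ in (3) is unique. It is a Borel function of $P$ by the Lusin–Souslin theorem (Kechris, 1995, Theorem 15.1).

Map each $P\in E_b$ to the configuration $\{t(P)P(\{x\}):x\ne x_0,\ P(\{x\})>0\}$. Under $\zeta$ we have $t(\tilde P)=S$, and the image is Poisson with intensity $b\rho$. Under $\zeta'$, (F2) and (4) give $\tilde P\in E_b$ and $t(\tilde P)=S/\lambda$, and the image is Poisson with intensity $b'\rho_\lambda$. Images of non-singular laws under the same map are non-singular. So (F3) gives $\rho_\lambda\approx r\rho$.

*Step 2: $\rho_\lambda\approx r\rho$ if and only if $\rho\approx\kappa$ for a Lévy density with $\kappa_\lambda=r\kappa$.*

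The "if" part is immediate. For the other, let $\mathcal U_\lambda f(s)=\sqrt\lambda f(\lambda s)$. This operator is unitary on $L^2(0,\infty)$, so $\mathcal U_\lambda-\sqrt r$ is invertible there. By assumption $(\mathcal U_\lambda-\sqrt r)\sqrt\rho\in L^2$. Hence there is a real $f\in L^2$ with
$$(\mathcal U_\lambda-\sqrt r)(\sqrt\rho-f)=0.$$
Set $\kappa=(\sqrt\rho-f)^2$. Then $\kappa_\lambda=r\kappa$ and $|\sqrt\kappa-\sqrt\rho|\le|f|$, so $\kappa\approx\rho$. Since $\kappa\le2\rho+2f^2$ and $\rho\le2\kappa+2f^2$, the function $\kappa$ is a Lévy density. ∎

### 5.3 Proof of Corollary 1

Case (O) follows from Theorem 1. Otherwise $\rho\approx\kappa$, where $\kappa$ has the form (2) and $\kappa_{\lambda_0}=r_0\kappa$ with $r_0\neq1$.

If $\rho_\lambda\approx r\rho$, then $F=\sqrt{\kappa_\lambda}-\sqrt{r\kappa}$ lies in $L^2$ and satisfies $\mathcal U_{\lambda_0}F=\sqrt{r_0}F$. Unitarity forces $F=0$, that is, $\lambda^{-\sigma}h(\cdot+\log\lambda)=rh$. Averaging over a period gives $r=\lambda^{-\sigma}$, so $\log\lambda$ is a period of $h$. Conversely, every period of $h$ yields such a relation. The periods of a locally integrable function form a closed subgroup of $\mathbb R$. Step 1 above now gives (S) and (P). The three cases exclude each other because their conclusions do.

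If the priors are equivalent, so are the laws of the infinite sequence. By Blackwell and Dubins (1962), the conditional laws of the future observations then merge in total variation almost surely. The posteriors merge too, because $\tilde P$ is a function of the future observations. If the priors are singular, choose $E$ with $\Pi_\zeta(E)=1$ and $\Pi_{\zeta'}(E)=0$. The laws of $X^{(n)}$ are equivalent, so the two posterior probabilities of $E$ are almost surely $1$ and $0$. ∎

We record one further fact. If $\rho(s)\sim Cs^{-1-\sigma}$ at zero and $\rho\approx\kappa$ with $\kappa$ semistable, then $\kappa=Cs^{-1-\sigma}$. Indeed, $\bar\kappa\sim\bar\rho$ shows that $\kappa$ has index $\sigma$. So $s^\sigma\bar\kappa(s)$ is periodic in $\log s$ and converges as $s\to0$, and it must be constant.

### 5.4 Proof of Corollary 2

In case (S) with $\rho>0$, the joint law of $(\zeta,\tilde P)$ is equivalent to $\pi\otimes\Pi_{1/2}$. Bayes' formula gives the first claim.

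Let $\bar\Pi$ be the marginal law of $\tilde P$. Let $q(z,P)$ be the density of the absolutely continuous part of the joint law with respect to $\pi\otimes\bar\Pi$. Then $\Pi_z\ge q(z,\cdot)\bar\Pi$ for almost every $z$. If $q$ is not null, then
$$\iiint q(z,P)\,q(z',P)\,\bar\Pi(dP)\,\pi(dz)\,\pi(dz')>0.$$
The non-singular pairs $(z,z')$ would then have positive Lebesgue measure, which is impossible in cases (P) and (O). So the joint law is singular to $\pi\otimes\bar\Pi$, and $\pi_\infty$ is almost surely singular to $\pi$.

Finally, almost surely $\tilde P\in E_{c(1-z)}$, both for $z=\zeta$ and for $\pi_\infty$-almost every $z$. For such $z$, (4) holds with $r=(1-\zeta)/(1-z)$ and some $\lambda$. If $\bar\rho$ is slowly varying, then $r=1$. In case (P), the ratio $\bar\kappa(\lambda s)/\bar\kappa(s)$ is periodic in $\log s$ and tends to $r$. It therefore equals $r$, so that $\kappa_\lambda=r\kappa$ and $r\in e^{\sigma p\mathbb Z}$. ∎

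### 5.5 Proof of Theorem 2

Since $|s^{\sigma/2}\sin(1/s)|\le1$, the function $\rho$ is a positive Lévy density. Its squared Hellinger distance from $s^{-1-\sigma}$ on $(0,1)$ is comparable to $\int_0^1s^{-1}\sin^2(1/s)\,ds=\infty$. By the end of Section 5.3 we are in case (O). This gives pairwise singularity, and Corollary 2 gives the singularity of $\pi_\infty$.

It suffices to prove that, almost surely,

> $(*)$ either $d(\zeta)<0$ and $\pi_\infty=\delta_\zeta$, or $d(\zeta)>0$ and $\pi_\infty$ has local dimension $d(\zeta)$ at $\zeta$.

Indeed, $\zeta$ has law $\pi_\infty$ given the data, so $(*)$ also holds with $\zeta$ replaced by $\pi_\infty$-almost every $z$. When $d(\zeta)>0$ the measure $\pi_\infty$ is not a point mass. The second alternative then holds at almost every $z$, which excludes atoms.

*Step 1: reduction to a frequency problem.* Put $\alpha=b^{-1/\sigma}\in(\alpha_0,\infty)$, where $\alpha_0=c^{-1/\sigma}$. By (F2), $R_{\tilde P}(s)\sim(\alpha Ss)^{-\sigma}/\sigma$. So observing $\tilde P$ is the same as observing $\alpha\tilde\mu$. The points $y_i=1/(\alpha J_i)$ form a Poisson process with intensity
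$$y^{\sigma-1}\{1+\chi(\alpha y)\},\qquad \chi(y)=\gamma y^{-\sigma/2}\sin y,\qquad|\chi|\le\gamma .$$

Property $(*)$ is preserved when the joint law is replaced by an equivalent one. This is because the conditional laws are then almost surely equivalent. By the differentiation theorem for measures on $\mathbb R$, equivalent measures have the same local dimension almost everywhere. The property is also preserved by the smooth change of variable from $\zeta$ to $\alpha$.

By (F1), we may therefore discard $\alpha A$, together with the ancillary $Z_i$. We may also assume that $\alpha$ has a bounded, continuous, positive density $q$. From now on $\pi_\infty$ is the law of $\alpha$ given $(y_i)$, and $1-d=\gamma^2\alpha^{-\sigma}/4$.

Relative to the intensity $y^{\sigma-1}$, the likelihood of the points in $(0,2^j]$ is
$$L_j(\alpha)=\prod_{y_i\le2^j}\{1+\chi(\alpha y_i)\}\,\exp\Big\{-\int_0^{2^j}\chi(\alpha y)\,y^{\sigma-1}dy\Big\}.$$
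Let $M_j(d\alpha')=L_j(\alpha')q(\alpha')\,d\alpha'$, with total mass $\|M_j\|$. The posteriors $\pi^{(j)}=M_j/\|M_j\|$ converge weakly to $\pi_\infty$ almost surely. Below, $E_\alpha$ denotes expectation given $\alpha$, and constants may depend on $\alpha$.

*Step 2: three estimates.* Given $\alpha$, the increments of $\log L_j(\alpha)$ are independent. With $\chi=\chi(\alpha y)$, their variances $\int_{2^{j-1}}^{2^j}(1+\chi)\log^2(1+\chi)\,y^{\sigma-1}dy$ are bounded. Their means satisfy
$$\int_{2^{j-1}}^{2^j}\{(1+\chi)\log(1+\chi)-\chi\}\,y^{\sigma-1}dy\longrightarrow\frac{\gamma^2\alpha^{-\sigma}}4\log2 .$$
Kolmogorov's strong law gives
$$L_j(\alpha)=2^{\,j(1-d+o(1))}\quad\text{almost surely.} \tag{5}$$

Next let $0\le j\le l$ and $|\alpha'-\alpha|\ge2^{-j-1}$. We have $E_\alpha[L_j(\alpha')/L_j(\alpha)]=1$, and the points beyond $2^j$ are independent of the earlier ones. Therefore
$$E_\alpha\frac{L_l(\alpha')}{L_j(\alpha)}=\exp\Big\{\gamma^2(\alpha\alpha')^{-\sigma/2}\int_{2^j}^{2^l}\frac{\sin(\alpha y)\sin(\alpha'y)}y\,dy\Big\}\le C .$$
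The bound follows by writing the product as a difference of cosines and using $|\int_Y^{Y'}y^{-1}\cos(ty)\,dy|\le2/(|t|Y)$.

Let $B_0=\{\alpha':|\alpha'-\alpha|>1/2\}$ and $B_j=\{\alpha':2^{-j-1}<|\alpha'-\alpha|\le2^{-j}\}$ for $j\ge1$. We obtain
$$E_\alpha\big[M_l(B_j)/L_{j\wedge l}(\alpha)\big]\le C2^{-j}\qquad\text{for all }j,l\ge0. \tag{6}$$
For $j>l$ this uses only $E_\alpha[L_l(\alpha')/L_l(\alpha)]=1$.

Finally, $|\chi'(y)|\le2y^{-\sigma/2}$. So for $|\alpha'-\alpha|\le2^{-j}$,
$$E_\alpha\frac{L_j(\alpha)}{L_j(\alpha')}=\exp\Big\{\int_0^{2^j}\frac{\{\chi(\alpha y)-\chi(\alpha'y)\}^2}{1+\chi(\alpha'y)}\,y^{\sigma-1}dy\Big\}\le\exp\{C(\alpha-\alpha')^24^j\}\le C .$$
Let $I_j$ be the dyadic interval of length $2^{-j}$ containing $\alpha$. Jensen's inequality gives $E_\alpha[L_j(\alpha)/M_j(I_j)]\le C2^j$. By Markov's inequality, the Borel–Cantelli lemma and (5), almost surely for large $j$,
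$$M_j(I_j)\ge j^{-2}2^{-j}L_j(\alpha)=2^{-j(d+o(1))}. \tag{7}$$

*Step 3: the case $d<0$.* By (7), $\|M_l\|\to\infty$. By (6), $M_l(B_j)$ is bounded in probability as $l\to\infty$, for each $j$. So $\pi^{(l)}(B_j)\to0$ in probability for each $j$, and $\pi_\infty=\delta_\alpha$.

*Step 4: the case $d>0$.* We truncate along the true parameter, as in the treatment of Gaussian chaos by Berestycki (2017). Fix $\epsilon\in(0,d)$. By (5), $\Xi=\sup_j2^{-j(1-d+\epsilon)}L_j(\alpha)$ is finite. Then (6) yields
$$E_\alpha[M_l(B_j)/\Xi]\le C2^{-j(d-\epsilon)}\qquad\text{for all }j,l. \tag{8}$$
Under the marginal law of the data, $1/\|M_l\|$ is a likelihood ratio and hence a non-negative martingale. So $\|M_l\|$ converges almost surely to a limit $M\in(0,\infty]$. Summing (8) over $j$ and applying Fatou's lemma shows that $M<\infty$.

Now sum (8) over the indices from $j$ onwards. Weak convergence and Fatou's lemma give
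$$E_\alpha\big[M\,\pi_\infty((\alpha-2^{-j},\alpha+2^{-j}))/\Xi\big]\le C2^{-j(d-\epsilon)} .$$
By the Borel–Cantelli lemma, and since $\epsilon$ is arbitrary, the lower local dimension at $\alpha$ is at least $d$.

For the opposite bound, condition on all the data and sum over the dyadic intervals. Under the joint law this gives $E[\pi^{(j)}(I_j)/\pi_\infty(I_j)]\le1$. Hence, almost surely for large $j$,
$$\pi_\infty(I_j)\ge j^{-2}M_j(I_j)/\|M_j\|\ge2^{-j(d+o(1))},$$
by (7) and $M<\infty$. As $I_j\subset(\alpha-2^{-j},\alpha+2^{-j})$, the upper local dimension is at most $d$. This proves $(*)$.

*Step 5: estimators.* Suppose an estimator converges in probability to $\zeta$ for every $\zeta$ in a set $B\subset\{d>0\}$ of positive measure. A subsequence converges almost surely on $\{\zeta\in B\}$ under the joint law. On that event $\zeta$ therefore equals a function $\hat\zeta$ of the data. Then $E[\pi_\infty(\{\hat\zeta\}\cap B)]=\pi(B)>0$. But (i) and (ii) exclude atoms in $B$. ∎

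### 5.6 Proof of Theorem 3

Absorbing a constant into $c$, write $\rho=\ell\rho^{\sigma}$, with $\ell$ bounded and $\ell(0+)=1$. Then
$$\tau_q(u)=\frac{\sigma\Gamma(q-\sigma)}{\Gamma(1-\sigma)}\,u^{\sigma-q}\,E\,\ell(G_{q-\sigma}/u),\qquad\psi(u)\sim u^\sigma\quad(u\to\infty). \tag{9}$$
By passing to subsequences, we may assume that $k/n^\sigma$ converges in $[0,\infty]$.

Let $\theta=\log(A/T)$ and $v=\log T$, and let $g$ be the density of $\log A$. The likelihood is $W^{n_0}(1-W)^{n_*}$ times the probability of the slab partition under the weights $J_i/T$. So the posterior of $(\theta,v)$ is proportional to
$$g(\theta+v)\,\mathsf B_n(d\theta)\,\mathsf Q_n(dv). \tag{10}$$
Here $\mathsf B_n$ is the law of $\log(G_{n_0}/G_{n_*})$, with independent gamma variables. The measure $\mathsf Q_n$ is the law of $\log T$ given the slab partition, in the model without a spike and with intensity $b\rho$. Put $\theta_n=\log(n_0/n_*)$ and $v_n=\log\{n_*(b/k)^{1/\sigma}\}$.

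The first lemma follows from the classical saddlepoint argument.

**Lemma 1.** *The density $g$ is bounded, positive and smooth, and $(\log g)'(x)\sim(a\sigma e^{-\sigma x})^{1/(1-\sigma)}$ as $x\to-\infty$.*

*Proof.* The modulus of the characteristic function of $A$ is at most $e^{-|t|^\sigma/C}$ for large $|t|$. So $A$ has a bounded smooth density $f$. It is positive on $(0,\infty)$, being the convolution of two densities as in (F1). The identity $sf(s)=a\int_0^sy\rho(y)f(s-y)\,dy$, with the integral split at $y=1$, shows that $sf(s)$ is bounded. Hence so is $g$.

The tilted density $f_u(s)=e^{a\psi(u)-us}f(s)$ has cumulants $a\tau_q(u)$. Its variance is $\varsigma^2\asymp u^{\sigma-2}$, and its standardized third cumulant is $O(u^{-\sigma/2})$. Its standardized characteristic function $\varphi_u(t)$ therefore tends to $e^{-t^2/2}$ as $u\to\infty$. For large $u$,
$$-\log|\varphi_u(t)|\ge\frac{t^2}{C\varsigma^2}\int_0^{\min(1/u,\,\varsigma/|t|)}y^{1-\sigma}dy\ge\frac{\min(t^2,|t|^\sigma)}C .$$
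By Fourier inversion and dominated convergence, the standardized density and its derivative at zero converge to those of $\mathcal N(0,1)$. At the mean $s=a\tau_1(u)\sim a\sigma u^{\sigma-1}$, this gives $f'(s)/f(s)=u+o(1/\varsigma)\sim u$. Finally, $(\log g)'(\log s)=1+sf'(s)/f(s)\sim su$, which is the claim. ∎

**Lemma 2.** *If $k/n^\sigma\to\infty$, then for each $\epsilon>0$ there is $\delta>0$ such that $\mathsf Q_n(|v-v_n|>\epsilon)\le e^{-\delta k}$ for large $n$. If $k/n^\sigma$ has a finite positive limit, then $(\mathsf Q_n)$ is tight.*

*Proof.* Let $U=G_{n_*}/T$, with $G_{n_*}$ independent of everything else. Given the partition, $U$ has density proportional to $u^{n_*-1}e^{-b\psi(u)}\prod_j\tau_{n_j}(u)$ (James et al., 2009). By (9), $\xi=bU^\sigma/k$ has density proportional to
$$\xi^{k-1}e^{-b\psi(u)}\prod_{j=1}^kE\,\ell(G_{n_j-\sigma}/u),\qquad u=(k\xi/b)^{1/\sigma}. \tag{11}$$
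The integral of (11) over $(0,\xi_0)$ is at most $(\xi_0\sup\ell)^k$.

In the first case, $u/n\to\infty$ uniformly on $\xi\ge\xi_0$. Since $n_j\le n$, all the expectations in (11) tend uniformly to one there. So (11) equals $\xi^{k-1}e^{-k\xi(1+o(1))+o(k)}$ on that range, and its total integral is at least $e^{-k(1+o(1))}$. Take $\xi_0$ small. Since $\log\xi-\xi$ has its unique maximum $-1$ at $\xi=1$, the event $|\log\xi|>\epsilon$ has probability exponentially small in $k$.

In the second case there is $\xi_1$ such that, for $\xi\ge\xi_1$ and large $n$, each expectation is at least $1/2$ and $k\xi/2\le b\psi(u)\le2k\xi$. So the total integral is at least $e^{-Ck}$. The integral outside a large enough fixed compact subset of $(0,\infty)$ is at most $e^{-2Ck}$.

Both claims now follow from $v-v_n=\log(G_{n_*}/n_*)-\sigma^{-1}\log\xi$ and Chernoff's bound for $G_{n_*}$. ∎

Let $\nu_n$ be the law of $y=(n_0n_*/n)^{1/2}(\theta-\theta_n)$ under $\mathsf B_n$. By Stirling's formula, $\nu_n\to\mathcal N(0,1)$ in total variation, and
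$$\log\int e^{t_ny}\,\nu_n(dy)=t_n^2/2+o(1+t_n^2)\qquad\text{whenever }t_n=o(\sqrt n). \tag{12}$$
Put $\beta_n=m_n\{n/(n_0n_*)\}^{1/2}$. The mass $W$ is the logistic function of $\theta$. It equals $n_0/n$ at $y=0$, and its derivative in $y$ is $(1+o(1))(n_0n_*)^{1/2}n^{-3/2}$ uniformly when $\theta-\theta_n=o(1)$. It therefore suffices to show two things. If $\beta_n$ is bounded, the posterior of $y$ is asymptotically $\mathcal N(\beta_n,1)$ in total variation. If $\beta_n\to\infty$, then $y/\beta_n\to1$ in posterior probability. Note that $m_n/k\asymp(k/n)^{\sigma/(1-\sigma)}\to0$, so $\beta_n=o(\sqrt n)$.

*Case 1: $k/n^\sigma$ has a finite positive limit.* Here $\beta_n\to0$. The function $g$ is bounded, continuous and positive, and $(\mathsf Q_n)$ is tight. So $g(\theta+v)$ may be replaced by $g(\theta_n+v)$ in (10), with vanishing error in total variation. The posterior of $y$ is thus asymptotically $\nu_n$.

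*Case 2: $k/n^\sigma\to\infty$.* Now $x_n=\theta_n+v_n\to-\infty$ and $(a\sigma e^{-\sigma x_n})^{1/(1-\sigma)}=m_n$. Integrating the estimate of Lemma 1 gives $\log g\ge-Cm_n$ on $[x_n-2,x_n+2]$. So the total mass of (10) is at least $e^{-o(k)}$.

Since $g$ is bounded, Lemma 2 and Chernoff's bound for $\mathsf B_n$ show that the posterior concentrates on the box $|\theta-\theta_n|\le\epsilon_n$, $|v-v_n|\le\epsilon_n$, for some $\epsilon_n\to0$. We let $\epsilon_n$ decrease so slowly that $\epsilon_n\sqrt n/(1+\beta_n)\to\infty$.

On the box, $(\log g)'(\theta+v)=m_n(1+o(1))$ uniformly. Given $v$ and the box, the law of $y$ is therefore proportional to
$$e^{\beta_ny+\Delta(y)}\,\mathbf 1(|y|\le y_n)\,\nu_n(dy),\qquad|\Delta(y)|\le\eta_n\beta_n|y|,$$
where $y_n/(1+\beta_n)\to\infty$ and $\eta_n\to0$ do not depend on $v$.

If $\beta_n$ is bounded, (12) provides uniform integrability. This law is then asymptotically $\mathcal N(\beta_n,1)$ in total variation, uniformly in $v$.

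If $\beta_n\to\infty$, let $\nu_n'$ be the probability measure proportional to $e^{\beta_ny}\nu_n(dy)$, and fix $\epsilon>0$. By (12),
$$\int e^{\epsilon\beta_n|y-\beta_n|}\,\nu_n'(dy)\le e^{\epsilon^2\beta_n^2/2+o(\beta_n^2)} .$$
On the set $|y-\beta_n|>\epsilon\beta_n$ we have $|\Delta(y)|\le\epsilon\beta_n|y-\beta_n|-\epsilon^2\beta_n^2+o(\beta_n^2)$. The integral of $e^{|\Delta|}$ with respect to $\nu'_n$ over this set is thus at most $e^{-\epsilon^2\beta_n^2/2+o(\beta_n^2)}$. The complementary set lies in $[-y_n,y_n]$, has $\nu_n'$-probability tending to one, and satisfies $\Delta=o(\beta_n^2)$. It therefore carries asymptotically all the mass, and $y/\beta_n\to1$.

*Case 3: $k/n^\sigma\to0$ and $\ell(s)=e^{-\tau s}$.* Here $m_n\to0$. Rescale $\tilde\mu$ so that $b=1$, which changes only $a$ and $\tau$. The density of $A$ is proportional to $e^{-\tau s}s^{-1-\sigma}H(s)$. By the tail expansion of stable densities (Sato, 1999, Section 14), $H$ is bounded and has a positive limit at infinity.

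Let $U=G_n/S$, with $G_n$ independent of everything else, and set $V=(U+\tau)^\sigma$ and $Y=(U+\tau)A$. Integrating out the slab as in James et al. (2009), the posterior density of $(V,Y)$ is proportional to
$$\phi(V)\,V^ke^{-V}\cdot Y^{n_0-\sigma-1}e^{-Y}\cdot H(YV^{-1/\sigma}),\qquad\phi(V)=(1-\tau V^{-1/\sigma})_+^{\,n-1}. \tag{13}$$
Given $(V,Y)$, the variable $(U+\tau)T$ is distributed as $G_{n_*-k\sigma}+R$. The two terms come from the observed and the unobserved atoms and are independent. The law of $R$ depends only on $V$, with mean $\sigma V$ and variance $\sigma(1-\sigma)V$.

First omit the factor $H$ from (13). As $\phi$ is non-decreasing, $V$ stochastically dominates $G_{k+1}$. Let $V_0=n^{\sigma/(1+\sigma)}$. For $V\ge V_0$ we have $V(\log\phi)'(V)\le CV_0$, where we may take $C\ge2$. So, conditionally on $V\ge V_0$, the variable $V$ is stochastically dominated by $G_{k+1+CV_0}$ conditioned on exceeding $V_0$. Hence $V=k+O_P(\sqrt k+V_0)$, which gives
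$$V=o_P(n^\sigma),\qquad R=k\sigma+o_P(\sqrt n).$$
The first relation implies $YV^{-1/\sigma}\to\infty$. Restoring $H$ therefore changes the law by $o(1)$ in total variation.

Without $H$, the variables $Y$, $G_{n_*-k\sigma}$ and $R$ are independent. A gamma variable with shape of order $n$ is asymptotically normal in total variation, with standard deviation of order $\sqrt n$. Independent shifts of order $o_P(\sqrt n)$ are thus negligible. It follows that $(Y,(U+\tau)T)$ is asymptotically distributed as $(G_{n_0},G_{n_*})$ in total variation. The ratio of its two components is $e^\theta$, so the posterior of $y$ is asymptotically $\nu_n$.

This proves (i) and (ii). For the last assertion, note that $m_n=o(\sqrt n)$ if and only if $k=o(n^{(1+\sigma)/2})$, and that $m_n(\zeta)/m_n(\zeta')$ is a constant different from one. Applying (i) and (ii) along subsequences completes the proof. ∎
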